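\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zl}{\underline{z}}
\newcommand{\zu}{\overline{z}}

\title{\LARGE\bf On necessary and sufficient conditions for tight mixed monotone embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed monotonicity holds for very general systems, but the bounds produced by an embedding system are usually conservative. We study when a better decomposition function, or finitely many redundant nonlinear coordinates, can make them tight. In the given coordinates, an analytic system with a strongly connected interaction graph has a tight embedding if and only if it is monotone for an orthant. Redundant coordinates achieve much more. Take a smooth control system on a compact trapping region, an output without critical points, and a small perturbation level. We construct one finite-dimensional cooperative system that certifies every ordering of two output trajectories that holds for all inputs and all perturbations of that level. In particular, a robustly monotone input--output behavior has a finite cooperative realization. Finally, a smooth autonomous system on a trapping region has coordinates that give robustly tight bounds from suitable small neighborhoods of every interior state if and only if its attractor carries a dominant direction field whose integral curves have bounded length. Robustness refers throughout to small time-varying $C^1$ perturbations. The number of coordinates is not estimated.
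\end{abstract}

\section{Introduction}

A map is mixed monotone if it is the restriction to the diagonal of a function that increases in its first argument and decreases in its second. For a vector field, such a decomposition function defines a monotone embedding system with twice as many states. One trajectory of that system encloses a whole reachable set in a moving box. This underlies global stability criteria \cite{ESS} as well as scalable abstraction and reachability methods \cite{CA}, \cite{TIRA}.

Yang, Mickelin and Ozay \cite{YMO} showed how a decomposition function of a vector field yields one for its flow, and that bounded partial derivatives already guarantee a decomposition function. Mixed monotonicity alone therefore says little about a system. What matters is the quality of the bounds, and \cite{YMO} closes by asking for cones and decompositions that improve it. In given coordinates there is a best decomposition function \cite{YO}, \cite{ADC}, but its embedding system can still be conservative. Linear changes of coordinates \cite{AC} and redundant coordinates \cite{SS}, \cite{HC} often help. The conservatism disappears if the system is monotone for an orthant \cite{AM}, \cite{TIRA}, possibly after a linear change of coordinates \cite{AC}. It also disappears if one decomposes the flow itself and the sensitivities have constant signs \cite{MCA}, but then no embedding system is involved. These are sufficient conditions. Beyond the linear case, which is studied in \cite{Ang}, we know of no description of the systems whose embedding can be made tight.

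This paper contains three results. First, for analytic systems with a strongly connected interaction graph, tightness in the given coordinates forces monotonicity for an orthant (Theorem \ref{thm:rigid}).

The other two results concern smooth systems on a compact trapping region. They allow any finite set of time-invariant nonlinear coordinates, the first of which has no critical points, and they require tightness to survive small time-varying $C^1$ perturbations. Theorem \ref{thm:lift} passes from the flow back to a vector field, opposite to the direction taken in \cite{YMO}. It shows that every robust comparison between two output trajectories follows from the Kamke--M\"uller theorem for a finite cooperative system. This characterizes the initial sets, among those on which the output has unique extreme points, for which some embedding is robustly tight. Theorem \ref{thm:dyn} characterizes, through their attractors, the autonomous systems for which such sets can be found around every interior state. For all other autonomous systems, even a bounded overestimation factor in the first coordinate is impossible in this robust sense.

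The closest relative of Theorem \ref{thm:lift} is the positive realization theory of linear systems \cite{OMK}, \cite{OC}, \cite{Farina}. Its proof adapts the finite determination of admissible sets \cite{GT} and the use of short time steps for polyhedral invariant sets \cite{Blanchini}. As for Theorem \ref{thm:dyn}, it is classical that strongly monotone dynamics have a dominant direction \cite{PT}, and the same holds for strictly differentially positive systems \cite{FS}. Converse results in the basin of one equilibrium or cycle give invariant cone fields \cite{MFS} or, for an equilibrium, eventual monotonicity \cite{SM}. Our converse applies to general attractors and produces a cooperative differential equation in finitely many variables.

\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors are componentwise, and $z\gg0$ means that every component is positive. We write $a^+=\max\{a,0\}$ and $L_F\varphi=D\varphi\,F$. Smooth means $C^\infty$. The state space $\R^n$, $n\geq2$, has the Euclidean norm, and the lifted space $\R^m$ has the maximum norm.

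We consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u)+q_t(x).
\end{equation}
The input $u$ is piecewise constant with values in a compact subset $U$ of a Euclidean space, and $f_u=f(\cdot,u)$. Except in Section \ref{sec:rigid}, $f$ is smooth and vanishes for large $|x|$. The latter is harmless because we work on a compact set. The \emph{perturbation} $q_t$ is smooth in $x$, piecewise continuous in $t$ together with its $x$-derivatives, and globally Lipschitz uniformly in $t$. The nominal system has $q=0$.

\begin{defn}(Trapping Region)
A compact set $X$ is a \emph{trapping region} if there is $\eps_0>0$ such that $X$ is forward invariant for \eqref{eq:sys} for every input, whenever $|q_t|\leq\eps_0$ on $X$.
\end{defn}

A box or a smooth bounded domain, on whose boundary every $f_u$ points strictly inward, is an example. Fix a closed ball $B\supseteq X$ and put $\|q\|=\max_B(|q|+|Dq|)$. We always take $0<\eps\leq\eps_0$.

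\begin{defn}(Perturbed Flow)
An \emph{$\eps$-perturbation} satisfies $\|q_t\|\leq\eps$ for all $t$. An \emph{$\eps$-flow} $(\Psi_t)_{t\geq0}$ is the flow of \eqref{eq:sys} from time $0$, for some input and some $\eps$-perturbation. Each $\Psi_t$ is called an \emph{$\eps$-map}.
\end{defn}

The $\eps$-maps are diffeomorphisms of $\R^n$ that send $X$ into $X$, and they are closed under composition.

\begin{defn}(Output and Lift)
An \emph{output} is a smooth function $\tau:\R^n\to\R$ without critical points in $X$. A \emph{lift} is a smooth map $h:\R^n\to\R^m$ such that $h_1$ is an output and $|h(x)-h(y)|\geq c|x-y|$ on $X$ for some $c>0$.
\end{defn}

Lifts include changes of coordinates and the addition of redundant variables. The order intervals of a pointed polyhedral cone $\{x:Hx\geq0\}$ are preimages of boxes under the lift $h(x)=Hx$.

\begin{defn}(Embedding System)
Fix a lift, an input and a perturbation. A \emph{decomposition function} is a map $g(t,z,\hat z)\in\R^m$, piecewise continuous in $t$ and uniformly Lipschitz in $(z,\hat z)$, such that
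\begin{enumerate}
\item $g(t,h(x),h(x))=Dh(x)\big(f(x,u(t))+q_t(x)\big)$ on $X$;
\item $g_k$ is nondecreasing in $z_l$ for $l\neq k$;
\item $g$ is nonincreasing in $\hat z$.
\end{enumerate}
Its \emph{embedding system} is $\dot\zl=g(t,\zl,\zu)$, $\dot\zu=g(t,\zu,\zl)$.
\end{defn}

As in \cite{ADC}, nothing is required of the dependence of $g_k$ on $z_k$. For a compact set $S\subseteq X$, we start the embedding system at the smallest box containing $h(S)$. By the Kamke--M\"uller comparison theorem \cite{Smith}, $h(\Psi_t(S))\subseteq[\zl(t),\zu(t)]$ for all $t\geq0$. We write $w=\zu-\zl$.

\begin{defn}(Tightness)
The embedding is \emph{tight on $S$ in coordinate $k$} if $\zl_k(t)$ and $\zu_k(t)$ are the minimum and maximum of $h_k$ on $\Psi_t(S)$ for all $t\geq0$. It is \emph{tight on $S$} if this holds for every $k$.
\end{defn}

The next observation is the source of all our necessary conditions.

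\begin{prop}\label{prop:gap}
Let $g$ have Lipschitz constant $L$, and let $x(t)$ be a trajectory from $S$. Each of the quantities $d=\zu_k-h_k(x)$, $d=h_k(x)-\zl_k$ and $d=w_k$ satisfies
\[
d(t)\geq e^{-L(t-s)}d(s),\qquad s\leq t .
\]
In particular, a trajectory that lies on a face of the box at time $T$ lies on that face throughout $[0,T]$.
\end{prop}

\begin{proof}
Let $z=h(x)$ and $d=\zu_k-z_k$, and let $e_k$ be the $k$th unit vector. Then
\[
g_k(t,\zu,\zl)\geq g_k(t,z+de_k,z)\geq g_k(t,z,z)-Ld,
\]
so $\dot d\geq-Ld$. The lower gap is symmetric, and $w_k$ is the sum of the two gaps.
\end{proof}

\begin{defn}(Cooperative Lift)
A lift $h$ is \emph{strongly cooperative} if $Dh(x)f(x,u)=G(h(x),u)$ on $X\times U$ for a Lipschitz map $G:\R^m\times U\to\R^m$ such that, for some $\kappa>0$, the function $G_k-\kappa z_l$ is nondecreasing in $z_l$ whenever $l\neq k$.
\end{defn}

\begin{prop}\label{prop:coop}
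Let $h$ be strongly cooperative. There are $\eps',L>0$ such that the following hold for every input and every $\eps'$-perturbation. The flow preserves the relation $h(x)\leq h(y)$ on $X$. Moreover, there is a decomposition function with Lipschitz constant $L$ that is tight on every compact $S$ containing points $a,b$ with $h(S)\subseteq[h(a),h(b)]$.
\end{prop}

\begin{proof}
Regard the components of $Dh\,q_t$ as functions of $z\in h(X)$. If $\eps'$ is small, they are $\kappa$-Lipschitz. Extend them to $\R^m$ with this constant by McShane's formula \cite{McShane}, and add them to $G$. The result $\widetilde G(t,z)$ is cooperative, so its flow preserves order. For $g(t,z,\hat z)=\widetilde G(t,z)$, the embedding system has the solution $\zl=h(\Psi_t(a))$, $\zu=h(\Psi_t(b))$. Both bounds are attained.
\end{proof}

\begin{rem}
Smale's construction \cite{Smale} gives every system a strongly cooperative lift. Its image lies in a hyperplane on which no two points are ordered, so Proposition \ref{prop:coop} then applies only to singletons. The problem is to find a lift that orders many pairs of states.
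\end{rem}

\section{Main Results}

We first keep the coordinates and vary the decomposition function. We then keep one output and vary the other coordinates. Finally we vary all of them.

\subsection{On the Relation Between Tightness and Monotonicity}\label{sec:rigid}

In this subsection $\dot x=f(x)$ is an analytic system on an open box $X$, with local flow $\Phi_t$. The lift is the identity, there is no perturbation, and decomposition functions are time-invariant and locally Lipschitz on $X\times X$. Proposition \ref{prop:gap} holds on compact time intervals. The \emph{interaction graph} has an edge $k\to i$ if $k\neq i$ and $\partial_kf_i\not\equiv0$.

\begin{thm}\label{thm:rigid}
Let $f$ be analytic on an open box, with a strongly connected interaction graph. The following are equivalent.
\begin{enumerate}
\item[(a)] Some decomposition function is tight on every compact box, for as long as the embedding solution exists.
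\item[(b)] Some decomposition function is tight on every axis-parallel segment, on a time interval that may depend on the segment.
\item[(c)] There is $s\in\{\pm1\}^n$ with $s_is_k\partial_kf_i\geq0$ on $X$ for all $i\neq k$.
\end{enumerate}
\end{thm}

\begin{proof}
Under (c), put $g_i(x,\hat x)=f_i(y)$, where $y_k=x_k$ if $s_k=s_i$ and $y_k=\hat x_k$ otherwise. The embedding solution then consists of the coordinates of the trajectories from two opposite corners. This gives (a), which implies (b).

Assume (b). Call a point \emph{regular} if $\partial_kf_i\neq0$ there for every edge $k\to i$. Regular points form an open dense set. Let $S$ be a segment in direction $j$ with regular ends $a,b$, where $a_j<b_j$. Choose $T>0$ so that on $[0,T]$ the embedding is tight on $S$, the component $\Phi_{t,j}$ increases strictly along $S$, and the trajectories of $a$ and $b$ stay regular.

Say that a point \emph{rides} $(i,+)$ or $(i,-)$ if its trajectory lies on the upper or lower $i$th face throughout $[0,T]$. By tightness, $b$ rides $(j,+)$. If $b$ rides $(i,+)$, then every $y$ on that face satisfies
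\[
f_i(\Phi_t(b))=g_i(\zu,\zl)\geq g_i(y,y)=f_i(y).
\]
So $\Phi_t(b)$ maximizes $f_i$ on the face. On a lower face it minimizes $f_i$. Consequently, if $b$ rides $(i,\pm)$ and $k\to i$ is an edge, then $b$ rides $(k,\pm\operatorname{sign}\partial_kf_i(b))$.

By strong connectivity, $b$ rides a face in every coordinate. It cannot ride both faces in a coordinate $i$. Otherwise, following a path from $j$ to $i$ backwards, it would ride both faces in coordinate $j$, contrary to $a_j<b_j$. The faces that $b$ rides thus define a sign vector $s=s(b)$ with
\begin{equation}\label{eq:signs}
s_j=1,\qquad s_is_k\,\partial_kf_i(b)>0\ \text{ for every edge }k\to i .
\end{equation}
Every regular point is the upper end of such a segment, and \eqref{eq:signs} determines $s$ from the Jacobian. Hence $s(\cdot)$ is defined and locally constant on the regular set. The same argument shows that $a$ rides the faces $(i,-s_i(a))$.

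Suppose that $s_i(a)\neq s_i(b)$ for some $i$. Then $a$ and $b$ ride the same face, so $\Phi_{t,i}(a)=\Phi_{t,i}(b)$ on $[0,T]$. Apply this to the segments $[a,b']$ with $b'\in S$ near $b$. We obtain $\Phi_{t,i}(a)=\Phi_{t,i}(b')$ for small $t$, and then on $[0,T]$ by analyticity in $t$. By analyticity in the state, $\Phi_{t,i}$ is constant on $S$. Tightness gives $w_i=0$ on $[0,T]$, so $b$ rides both $i$th faces. This was excluded.

Therefore regular points on a common axis-parallel line have the same off-diagonal sign pattern. For an open dense set of pairs $(x,y)$, all the points $(x_1,\dots,x_k,y_{k+1},\dots,y_n)$ are regular. So the pattern is the same at all regular points, and (c) follows from \eqref{eq:signs} by continuity.
\end{proof}

Strong connectivity cannot be omitted. The system $\dot x_1=0$, $\dot x_2=x_1^2$ violates (c), yet the decomposition function of \cite{ADC} is tight on every box.

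\subsection{A Necessary and Sufficient Condition for a Given Output}

We return to \eqref{eq:sys} on a trapping region and fix an output $\tau$. For $x,y\in X$, write
\[
x\preceq_\eps y\quad\text{if}\quad \tau(\Psi(x))\leq\tau(\Psi(y))\ \text{ for every $\eps$-map }\Psi .
\]
Call the system \emph{$\eps$-monotone from input to output} if, for each initial state in $X$ and each $\eps$-perturbation, a pointwise larger input gives a pointwise larger or equal output. Both notions involve infinitely many inequalities over an infinite horizon, and neither mentions a cone.

\begin{thm}\label{thm:lift}
Let $X$ be a trapping region of the smooth system \eqref{eq:sys}, let $\tau$ be an output, and let $0<\eps\leq\eps_0$. There is a strongly cooperative lift $h$ with $h_1=\tau$, each coordinate of which has the form $\tau\circ\Psi$ for an $\eps$-map $\Psi$. In particular, for some $\eps'>0$,
\begin{equation}\label{eq:sandwich}
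x\preceq_\eps y\ \Rightarrow\ h(x)\leq h(y)\ \Rightarrow\ x\preceq_{\eps'}y .
\end{equation}
If the system is $\eps$-monotone from input to output, then $G$ can be chosen nondecreasing in $u$.
\end{thm}

We use the following way of producing $\eps$-maps.

\begin{lem}\label{lem:kick}
Let $\mathcal Q$ be a finite set of affine vector fields of norm at most $\eps/2$. There is a neighborhood of the identity among affine maps, whose members we call \emph{kicks}, with the following property. If $Q$ is a kick and $W$ is the time-one map of \eqref{eq:sys} for some input and some piecewise constant $q_t\in\mathcal Q$, then $Q\circ W$ is an $\eps$-map.
\end{lem}

\begin{proof}
Let $W_t$ be the flow of $F_t=f_{u(t)}+q_t$, and put $Q_t=\mathrm{id}+t(Q-\mathrm{id})$. Then $Q_t\circ W_t$ is the flow of $(\dot Q_t+DQ_t\,F_t)\circ Q_t^{-1}$. The fields $F_t$ are uniformly $C^2$-bounded near $B$. So on $[0,1]$ the new field is within $\eps/2$ of $F_t$ when $Q$ is close to the identity.
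\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:lift}.}

\emph{Step 1: secants.} To treat nearby and distant pairs of states together, we use the compact space
\[
\Sigma=\{(x,y,v):x,y\in X,\ |v|=1,\ y-x=|y-x|v\}.
\]
The \emph{slope} of a smooth map $\varphi$ at $p=(x,y,v)$ is
\[
\Delta\varphi(p)=\int_0^1D\varphi(x+s(y-x))v\,ds .
\]
It equals $(\varphi(y)-\varphi(x))/|y-x|$ if $x\neq y$, and $D\varphi(x)v$ if $x=y$. It is continuous in $p$, is linear in $\varphi$, and changes sign when $p$ is replaced by its reversal $(y,x,-v)$. A diffeomorphism $\Psi$ acts on secants by
\[
\Psi p=\big(\Psi(x),\Psi(y),\Delta\Psi(p)/|\Delta\Psi(p)|\big),
\]
and $\Delta(\varphi\circ\Psi)(p)$ is a positive multiple of $\Delta\varphi(\Psi p)$.

Let $\mathcal H$ be the set of all $\tau\circ\Psi$ with $\Psi$ an $\eps$-map. These functions have no critical points in $X$. Define
\[
R=\{p\in\Sigma:\Delta\varphi(p)\geq0\text{ for all }\varphi\in\mathcal H\}.
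\]
This compact set, which may be empty, is mapped into itself by every $\eps$-map.

\emph{Step 2: reduction to finitely many inequalities.} Fix a finite set $\mathcal Q$ of affine fields of norm at most $\eps/2$ whose convex hull is a neighborhood of $0$ among affine fields. Let $\mathcal W$ be the set of flow maps of \eqref{eq:sys} of duration at most one, with piecewise constant $q_t\in\mathcal Q$. Let $\mathcal W_1$ consist of those of duration exactly one.

Let $R_1$ be the closure of $\bigcup_{W\in\mathcal W_1}WR$. By Lemma \ref{lem:kick} and the closedness of $R$, every kick maps $R_1$ into $R$. We claim that each $p=(x,y,v)\in R_1$ is interior to $R$ in $\Sigma$.

If $x\neq y$, every secant near $p$ is the image of $p$ under a kick, and the claim follows. If $x=y$, every element $(x',x',v')$ near $p$ is such an image and so lies in $R$. The slope at any other secant near $p$ is an average of slopes at these elements, so that secant lies in $R$ too.

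The maps in $\mathcal W_1$ and their inverses have uniformly bounded derivatives of each order on bounded sets. They therefore act equicontinuously on $\Sigma$. Since $R_1$ is a compact subset of the interior of $R$, there is an open set $N\supseteq R$ in $\Sigma$ with
\begin{equation}\label{eq:absorb}
WN\subseteq R\qquad\text{for all }W\in\mathcal W_1 .
\end{equation}
The open sets $\{\Delta\varphi<0\}$, $\varphi\in\mathcal H$, cover the compact set $\Sigma\setminus N$. Hence there are $\varphi_1=\tau,\varphi_2,\dots,\varphi_r\in\mathcal H$ such that
\begin{equation}\label{eq:finite}
\{p:\Delta\varphi_i(p)\geq0,\ i=1,\dots,r\}\subseteq N .
\end{equation}

\emph{Step 3: the coordinates.} Let $\mathcal F=\{\varphi_i\circ W:i\leq r,\ W\in\mathcal W\}$, a subset of $\mathcal H$. Its members are uniformly $C^3$-bounded on bounded sets, and their gradients are uniformly bounded away from zero on $X$.

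Given $\psi\in\mathcal F$ and $p=(x,y,v)\in\Sigma$, the affine field
\[
q(x')=-\frac{\nabla\psi(y)}{|\nabla\psi(y)|}\,v^T(x'-x)
\]
satisfies $\Delta(L_q\psi)(p)=-|\nabla\psi(y)|$. These fields form a bounded set, so a fixed positive multiple of each lies in the convex hull of $\mathcal Q$. Thus there is $c>0$ with
\begin{equation}\label{eq:margin}
\min_{q\in\mathcal Q}\Delta(L_q\psi)(p)\leq-3c,\qquad\psi\in\mathcal F,\ p\in\Sigma .
\end{equation}

Choose a finite set $U_0\subseteq U$ such that for every $u\in U$ some $u_0\in U_0$ satisfies
\begin{equation}\label{eq:net}
|\Delta(L_{f_u}\psi-L_{f_{u_0}}\psi)|\leq c,\qquad\psi\in\mathcal F .
\end{equation}
For an integer $M$, a \emph{step} is the time-$1/M$ map $E$ of a field $F=f_{u_0}+q$ with $u_0\in U_0$ and $q\in\mathcal Q$. By Taylor's formula in time, we can fix $M$ so large that every step satisfies
\begin{equation}\label{eq:taylor}
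|\Delta(M\psi\circ E-M\psi-L_F\psi)|\leq c,\qquad\psi\in\mathcal F .
\end{equation}

Let $h_1=\tau,h_2,\dots,h_m$ list the functions
\[
\varphi_i\circ E_1\circ\dots\circ E_j,\qquad i\leq r,\quad0\leq j<M,
\]
where $E_1,\dots,E_j$ are steps. They belong to $\mathcal F$. Put
\[
P=\{p\in\Sigma:\Delta h(p)\geq0\}.
\]
By \eqref{eq:finite}, $P\subseteq N$. For every $k$ and every step $E$, we have $\Delta(h_k\circ E)\geq0$ on $P$. Indeed, either $h_k\circ E$ is another coordinate, or it equals $\varphi_i\circ W$ with $W\in\mathcal W_1$, and then \eqref{eq:absorb} applies.

Given $p\in P$ and $u\in U$, choose $q$ from \eqref{eq:margin} for $\psi=h_k$, and choose $u_0$ from \eqref{eq:net}. Applying \eqref{eq:taylor} to the corresponding step gives
\begin{equation}\label{eq:kamke}
\Delta(Mh_k+L_{f_u}h_k)(p)\geq c,\qquad p\in P,\ u\in U .
\end{equation}
If $\Delta h(p)=0$, then $p$ and its reversal both lie in $P$, which contradicts \eqref{eq:kamke}. By compactness, $|\Delta h|$ has a positive minimum on $\Sigma$. So $h$ is a lift.

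\emph{Step 4: the cooperative vector field.} For $\kappa>0$, define
\[
H_k(x,u)=Mh_k(x)+L_{f_u}h_k(x)-\kappa\sum_lh_l(x).
\]
By \eqref{eq:kamke}, we can fix $\kappa$ so that $\Delta H_k(\cdot,u)>0$ on $P$ for all $k$ and $u$. On the compact subset of $\Sigma\times U$ where $\Delta H_k\leq0$, the function $\max_l(-\Delta h_l)^+$ is therefore bounded away from zero. Hence there is $\Lambda>0$ with
\[
\Delta H_k+\Lambda\max_l(-\Delta h_l)^+\geq0\quad\text{on }\Sigma\times U .
\]
It follows that for all $x,y\in X$,
\begin{equation}\label{eq:onesided}
H_k(y,u)\geq H_k(x,u)-\Lambda\max_l\big(h_l(x)-h_l(y)\big)^+ .
\end{equation}
Now use an order-preserving form of McShane's extension:
\begin{multline}\label{eq:G}
G_k(z,u)=-Mz_k+\kappa\sum_lz_l\\
+\max_{x\in X}\Big[H_k(x,u)-\Lambda\max_l\big(h_l(x)-z_l\big)^+\Big].
\end{multline}
The last term is Lipschitz and nondecreasing in $z$. At $z=h(y)$, the maximum is attained at $x=y$ by \eqref{eq:onesided}. Thus $G_k(h(y),u)=L_{f_u}h_k(y)$, and $h$ is strongly cooperative. The first implication in \eqref{eq:sandwich} holds because $h_k\in\mathcal H$. The second follows from Proposition \ref{prop:coop}.

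Finally, let the system be $\eps$-monotone from input to output, and write $h_k=\tau\circ\Psi$. For $u\leq u'$, apply one of these constant inputs for a time $s$, starting at $x$, and continue with the input and perturbation that define $\Psi$. The final outputs are ordered. Differentiating at $s=0$ gives $L_{f_u}h_k(x)\leq L_{f_{u'}}h_k(x)$. So \eqref{eq:G} is nondecreasing in $u$. \hfill$\blacksquare$

\medskip
This identifies the initial sets on which an output can be bounded exactly.

\begin{coro}\label{cor:sets}
Let $X$ be a trapping region and $\tau$ an output. Let $S\subseteq X$ be a compact set on which $\tau$ has a unique minimizer $a$ and a unique maximizer $b$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are a lift with $h_1=\tau$ and $\eps>0$ such that, for every input and every $\eps$-perturbation, some decomposition function is tight on $S$ in the first coordinate.
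\item[(b)] There is $\eps>0$ with $a\preceq_\eps x\preceq_\eps b$ for all $x\in S$.
\end{enumerate}
One strongly cooperative lift serves all the sets that satisfy (b) with a given $\eps$.
\end{coro}

\begin{proof}
Under (a), the upper bound at any time is attained by a trajectory. By Proposition \ref{prop:gap}, that trajectory attains the bound at time $0$, so it starts at $b$. The lower bound is symmetric, and (b) follows. The converse and the last assertion follow from Theorem \ref{thm:lift} and Proposition \ref{prop:coop}.
\end{proof}

Thus, for these sets, whenever any embedding in finitely many coordinates is robustly tight, so is one that consists of two copies of a cooperative system.

The last assertion of Theorem \ref{thm:lift} is a nonlinear positive realization theorem. A system that is robustly monotone from input to output is realized by
\[
\dot z=G(z,u),\qquad z(0)=h(x(0)),\qquad\tau=z_1,
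\]
which is a cooperative control system in the sense of \cite{AS}. If, in addition, $U=[\underline u,\overline u]$ and $S$ satisfies (b), then two copies driven by $\underline u$ and $\overline u$ give the exact extreme values of the output over all states in $S$ and all inputs.

Some margin is already needed in the linear theory, where the positive impulse response $e^{-t}(2+\cos t)$ has no positive linear realization \cite{OC}. Robustness to all small perturbations is, however, a stronger hypothesis than the linear theory requires.

\subsection{A Coordinate-Free Condition}

We now ask which autonomous systems $\dot x=f(x)$ admit tight bounds when the output may be chosen as well. Let $\Phi_t$ be the nominal flow. The \emph{attractor} $\A=\bigcap_{t\geq0}\Phi_t(X)$ is compact and invariant. It lies in the interior of $X$, by Lemma \ref{lem:kick} applied to translations.

\begin{defn}(Dominant Direction)
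A continuous unit vector field $\xi$ on $\A$ is a \emph{dominant direction} if there is a continuous $D\Phi_t$-invariant splitting $\R^n=\R\xi(x)\oplus Y(x)$ and constants $C,\lambda>0$ such that
\[
\big|D\Phi_t(x)|_{Y(x)}\big|\leq Ce^{-\lambda t}\,|D\Phi_t(x)\xi(x)|
\]
for all $x\in\A$ and $t\geq0$.
\end{defn}

By a theorem of Bochi and Gourmelon \cite[Theorem A]{BG}, such a splitting into a line and a hyperplane exists if and only if the ratio $\sigma_2/\sigma_1$ of the two largest singular values of $D\Phi_t(x)$ decays exponentially, uniformly on $\A$. Integer times suffice, since the splitting for $\Phi_1$ is unique and hence invariant under the flow. A dominant direction is an orientation of the line field.

\begin{thm}\label{thm:dyn}
Let $X$ be a trapping region of a smooth autonomous system. The following are equivalent.
\begin{enumerate}
\item[(a)] There are a lift and constants $\eps,L>0$ such that every interior point of $X$ has arbitrarily small compact neighborhoods $S$ with this property: for every $\eps$-perturbation, some decomposition function with Lipschitz constant $L$ is tight on $S$.
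\item[(b)] Statement (a) holds with tightness replaced by
\[
w_1(t)\leq K\operatorname{diam}h_1(\Psi_t(S)),\qquad t\geq0,
\]
for a fixed constant $K$.
\item[(c)] There is a strongly cooperative lift such that, for every $x\in X$, some vector $v$ satisfies $Dh(x)v\gg0$.
\item[(d)] There is a dominant direction $\xi$, and the solutions of $\dot\gamma=\xi(\gamma)$ that lie in $\A$ have uniformly bounded length.
\end{enumerate}
\end{thm}

The proof uses two lemmas from the Appendix. Lemma \ref{lem:cone} derives (d) from a strictly invariant family of cones. Lemma \ref{lem:time} derives from (d) a function that increases along $\xi$.

\begin{proof}
\emph{(c) implies (a), and (a) implies (b).} For an interior point $x$ and small $r>0$, let
\[
S=\{y\in X:h(x-rv)\leq h(y)\leq h(x+rv)\}.
\]
This is a compact neighborhood of $x$ of diameter $O(r)$, and Proposition \ref{prop:coop} gives (a). Then (b) holds with $K=1$.

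\emph{(b) implies (d).} Put $\tau=h_1$ and $\omega(t)=\operatorname{diam}\tau(\Psi_t(S))$. Since $\omega\leq w_1\leq K\omega$, Proposition \ref{prop:gap} gives
\begin{equation}\label{eq:nocollapse}
\omega(t)\geq K^{-1}e^{-L(t-s)}\omega(s),\qquad s\leq t .
\end{equation}
We first linearize this inequality. Let $Z=-Z$ be a compact set of vectors whose maximal norm is one. Call $(x,Z)$ \emph{good} if, for every $\eps$-flow, the function
\[
\omega(t)=\max_{v\in Z}D(\tau\circ\Psi_t)(x)v
\]
satisfies \eqref{eq:nocollapse}. Every interior point $x$ belongs to a good pair: take a Hausdorff limit of $(S-S)/\operatorname{diam}S$ as the neighborhoods shrink. Limits of good pairs are good. If $(x,Z)$ is good and $\Psi$ is an $\eps$-map, then $(\Psi(x),D\Psi(x)Z)$ is good after normalization, because perturbations can be concatenated.

Next we squeeze $Z$ onto a line. By Lemma \ref{lem:kick} with $\mathcal Q=\{0\}$, there is $\delta\in(0,1)$ with the following property. For $x\in X$ and any matrix with $|A|\leq1$, some $\eps$-map sends $x$ to $\Phi_1(x)$ and has derivative
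\begin{equation}\label{eq:tilt}
(I+\delta A)\,D\Phi_1(x)
\end{equation}
there. Fix $x\in\A$, an integer $k$, and a good pair $(x',Z)$ with $x'=\Phi_{-k}(x)$. Put $J=D\Phi_k(x')$, and let $v_0\in Z$ maximize $|Jv_0|$. Let $\nu_j$ be the unit vector along $D\Phi_j(x')v_0$.

Compose $k$ maps of the form \eqref{eq:tilt} along the orbit of $x'$, with $A=\nu_j\nu_j^T$ in the $j$th. By induction, the derivative $\widetilde J$ of the composition satisfies
\[
\widetilde Jv_0=(1+\delta)^kJv_0,\qquad \widetilde Jv-Jv\in\R\nu_k\ \text{ for all }v .
\]
After normalization, $\widetilde JZ$ therefore lies within $(1+\delta)^{-k}$ of a line. Letting $k\to\infty$ along a subsequence, we find a unit vector $v$ such that $(x,\{\pm v\})$ is good.

Apply this at $\Phi_{-1}(x)$, and use one more map of the form \eqref{eq:tilt}. Since $D\tau(x)\neq0$, we can arrange that $(x,\{\pm v\})$ is good and $D\tau(x)v>0$. By \eqref{eq:nocollapse} with $s=0$, the continuous function $t\mapsto D(\tau\circ\Psi_t)(x)v$ never vanishes. So it stays positive for every $\eps$-flow. The closed convex cone
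\[
C(x)=\{v:D(\tau\circ\Psi)(x)v\geq0\text{ for every $\eps$-map }\Psi\}
\]
is thus nonzero at every $x\in\A$. Each matrix \eqref{eq:tilt} maps $C(x)$ into $C(\Phi_1(x))$, and $D\tau(x)$ is nonnegative on $C(x)$. Lemma \ref{lem:cone} gives (d).

\emph{(d) implies (c).} By Lemma \ref{lem:time}, there is a smooth $\tau$ with $D\tau\,\xi>0$ on $\A$. Extend $\xi$ to a continuous unit field near $\A$, and put
\[
C_\alpha(x)=\big\{v\neq0:\big|v/|v|-\xi(x)\big|\leq\alpha\big\}.
\]
On $\A$, the vector $D\Phi_t(x)\xi(x)$ is a positive multiple of $\xi(\Phi_t(x))$, by continuity in $t$. Domination therefore gives a constant $C'$ such that, for all small $\alpha$,
\[
D\Phi_t(x)C_\alpha(x)\subseteq C_{C'e^{-\lambda t}\alpha}(\Phi_t(x)),\qquad x\in\A .
\]
Fix $\alpha$ so small that $D\tau>0$ on $C_{C'\alpha}$ over $\A$. Then fix $T>0$ with $C'e^{-\lambda T}\leq1/3$. By compactness, all $x$ in a neighborhood of $\A$ satisfy
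\begin{gather}
D\Phi_T(x)C_\alpha(x)\subseteq C_{\alpha/2}(\Phi_T(x)),\label{eq:c1}\\
D(\tau\circ\Phi_t)(x)>0\ \text{ on }C_\alpha(x),\quad0\leq t\leq T .\label{eq:c2}
\end{gather}

For large $t_0$, this neighborhood contains $X'=\Phi_{t_0}(X)$. Conjugating perturbations by $\Phi_{t_0}$ shows that $X'$ is a trapping region, and $\tau$ is an output on it by \eqref{eq:c2}. For small $\eps$, every $\eps$-flow satisfies \eqref{eq:c2} on $X'$, and satisfies \eqref{eq:c1} there with $C_\alpha$ on the right. Iterating gives
\[
D(\tau\circ\Psi)(x)\xi(x)>0
\]
for every $x\in X'$ and every $\eps$-map $\Psi$. Theorem \ref{thm:lift} now provides a strongly cooperative lift $h$ on $X'$ with $Dh\,\xi\gg0$. The lift $h\circ\Phi_{t_0}$, with the same $G$, satisfies (c) on $X$.
\end{proof}

On the neighborhoods constructed in the proof, the bounds are also accurate in the original coordinates. The enclosure $\{x\in X:\zl(t)\leq h(x)\leq\zu(t)\}$ has diameter at most a constant times $|w(t)|$, and both corners of the box come from reachable states. Its diameter is therefore at most a fixed multiple of that of the reachable set, for all time.

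Condition (d) can often be read from the phase portrait. Call an eigenvalue \emph{leading} if it is real, algebraically simple, and strictly to the right of all the others.

\begin{coro}\label{cor:cases}
The conditions of Theorem \ref{thm:dyn} fail if $\A$ contains a hyperbolic attracting periodic orbit, or an equilibrium whose Jacobian has no leading eigenvalue. They hold in each of the following cases.
\begin{enumerate}
\item The attractor is one equilibrium with a leading eigenvalue.
\item The attractor is a finite tree. Its vertices are hyperbolic equilibria with leading eigenvalues, and its edges are orbits whose tangent lines converge at both ends to the leading eigenlines.
\item For some proper cone $\mathcal K$, not necessarily polyhedral, $D\Phi_1(x)$ maps $\mathcal K\setminus\{0\}$ into the interior of $\mathcal K$ for every $x\in\A$.
\end{enumerate}
\end{coro}

\begin{proof}
At an equilibrium, a dominant direction is the same as a unit eigenvector of a leading eigenvalue. This proves the statements about single equilibria. On a hyperbolic attracting periodic orbit, the multiplier $1$ dominates the others. So $\xi$ is tangent to the orbit, which gives integral curves of unbounded length.

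In case 2, the tangent lines form a continuous invariant line field $\ell$. Let $\rho(x,t)$ be the norm of the map induced by $D\Phi_t(x)$ on $\R^n/\ell$, divided by its norm on $\ell$. This quantity is continuous and submultiplicative along orbits. For some $T$, it satisfies $\rho(\cdot,T)<1/2$ near the vertices, and orbits in $\A$ spend a uniformly bounded time elsewhere. Hence $\rho$ decays exponentially, and so does $\sigma_2/\sigma_1\leq\rho$. The resulting dominant line makes an angle $O(\rho(x,t))$ with $\ell$ at $\Phi_t(x)$, so it equals $\ell$. A line field on a tree is orientable. An integral curve then traverses each edge at most once, and the edges have finite length by hyperbolicity.

In case 3, apply Lemma \ref{lem:cone} with $C(x)=\mathcal K$ and a nonzero linear $\tau$ that is nonnegative on $\mathcal K$. Compactness supplies $\delta$.
\end{proof}

\begin{Example}
Consider the double-well oscillator
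\[
\dot x_1=x_2,\qquad\dot x_2=x_1-x_1^3-cx_2,\qquad c>0 .
\]
The derivative $1-3x_1^2$ changes sign. By Theorem \ref{thm:rigid}, no decomposition function on $\R^2$ is tight on all boxes. Where $12x_1^2>c^2+4$, the Jacobian has nonreal eigenvalues. So on a large region the system is not monotone for any constant proper cone.

Nevertheless, on any trapping region containing the three equilibria, the conditions of Theorem \ref{thm:dyn} hold if and only if $c>2\sqrt2$. For $c\leq2\sqrt2$, the equilibria $(\pm1,0)$ have no leading eigenvalue. For $c>2\sqrt2$, the variable $y=x_2+cx_1/2$ gives
\[
\dot x_1=-\tfrac c2x_1+y,\qquad\dot y=\big(\tfrac{c^2}4+1\big)x_1-x_1^3-\tfrac c2y .
\]
The box $|x_1|\leq1$, $|y|\leq c/2$ is forward invariant, and the off-diagonal derivatives are positive on it. Since the energy decreases, $\A$ consists of the equilibria and the unstable branches of the origin, all of which lie in this box. Case 3 of Corollary \ref{cor:cases} applies.
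\end{Example}

The results have three limitations. The lifts are built from the flow by a compactness argument, so they establish existence and do not give an efficient algorithm. Tightness is obtained on initial sets that have least and greatest elements for the lift, and in general not on all boxes in the original coordinates. Also, the necessary conditions concern time-invariant coordinates, and do not restrict enclosures whose coordinates move with time.

\section{Conclusion}

We have given necessary and sufficient conditions for tight mixed monotone embeddings. For strongly connected analytic systems, no decomposition function is tight in the given coordinates unless the system is monotone for an orthant. For smooth systems on trapping regions, finitely many redundant coordinates capture every robust comparison of an output without critical points. In the autonomous case, robustly tight bounds exist around every interior state exactly when the attractor has a dominant direction with integral curves of bounded length. It remains open to estimate the smallest number of coordinates, to compute small lifts, and to classify the lifts that are tight only for the nominal system.

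\section*{Appendix}

The first lemma is a form of Birkhoff's contraction argument \cite{Birkhoff}. We include a proof because our cones need not vary continuously.

\begin{lem}\label{lem:cone}
Let $\tau$ be smooth without critical points in $\A$, and let $\delta\in(0,1)$. For $x\in\A$, let $C(x)\neq\{0\}$ be a closed convex cone on which $D\tau(x)\geq0$. Suppose that for every $v\in C(x)$, the closed ball of radius $\delta|v'|$ around $v'=D\Phi_1(x)v$ lies in $C(\Phi_1(x))$. Then condition (d) of Theorem \ref{thm:dyn} holds.
\end{lem}

\begin{proof}
Since $D\tau$ is nonnegative on that ball, there is $c>0$ with
\begin{equation}\label{eq:pointed}
D(\tau\circ\Phi_1)(x)v\geq c|v|,\qquad x\in\A,\ v\in C(x).
\end{equation}
Hence $|a|\leq C_1|a+b|$ for $a,b\in C(x)$, with a uniform constant $C_1$. As $\Phi_1(\A)=\A$, each $C(x)$ contains a ball of radius $\delta$ around a unit vector $v$.

Fix $x$, such a $v$, and any unit vector $y$. Put $J_k=D\Phi_k(x)$. We construct numbers $\alpha_k<\beta_k$ for which
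\[
a_k=J_k(y-\alpha_kv),\qquad b_k=J_k(\beta_kv-y)
\]
lie in $C(\Phi_k(x))$. Start with $\beta_0=-\alpha_0=1/\delta$. Let $a',b'$ be the images of $a_k,b_k$ under $D\Phi_1$. The longer of them has norm at least $|a'+b'|/2$. It therefore stays in the cone when we subtract
\[
\tfrac\delta2(a'+b')=\tfrac\delta2(\beta_k-\alpha_k)J_{k+1}v .
\]
So we can achieve $\beta_{k+1}-\alpha_{k+1}=(1-\delta/2)(\beta_k-\alpha_k)$. It follows that
\[
\operatorname{dist}(J_ky,\R J_kv)\leq|a_k|\leq\tfrac{2C_1}\delta(1-\delta/2)^k|J_kv| .
\]
Thus $\sigma_2(J_k)/\sigma_1(J_k)$ decays exponentially and uniformly. By \cite{BG}, there is a dominated splitting $\ell\oplus Y$ with $\dim\ell=1$.

Each $C(\Phi_{-k}(x))$ contains a vector of norm at most $2$ at distance at least $\delta$ from $Y$. By domination, the angle between its image in $C(x)$ and $\ell(x)$ tends to zero as $k\to\infty$. So $\ell(x)$ contains a nonzero vector of $C(x)$. By invariance and \eqref{eq:pointed}, $D\tau$ does not vanish on $\ell$. Let $\xi$ be the unit vector in $\ell$ with $D\tau\,\xi>0$. It is continuous, and its integral curves in $\A$ have length at most $\operatorname{diam}\tau(\A)/\min_\A D\tau\,\xi$.
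\end{proof}

The second lemma follows Sullivan's duality argument \cite{Sullivan}.

\begin{lem}\label{lem:time}
Let $\xi$ be a continuous unit vector field on a compact set $\A\subseteq\R^n$ whose integral curves in $\A$ have uniformly bounded length. Then some smooth function $\tau$ satisfies $D\tau\,\xi>0$ on $\A$.
\end{lem}

\begin{proof}
Otherwise the subspace $\{D\tau\,\xi:\tau\text{ smooth}\}$ of the continuous functions on $\A$ misses the open cone of positive functions. By the Hahn--Banach theorem, there is a probability measure $\mu$ on $\A$ with $\int D\tau\,\xi\,d\mu=0$ for all $\tau$. Extend $\xi$ by zero. Then $\mu_t\equiv\mu$ is a distributional solution of $\partial_t\mu_t+\operatorname{div}(\xi\mu_t)=0$.

We use the superposition principle \cite[Theorem 8.2.1]{AGS}. For a bounded Borel field, it states that a narrowly continuous solution by probability measures on $[0,T]$ is the family of time marginals of a probability measure on absolutely continuous integral curves. Almost every such curve lies in $\A$ at all rational times, and hence at all times. It has length $T$. Since $T$ is arbitrary, this is a contradiction.
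\end{proof}

\end{document}
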